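# The Worst Case of Greedy Minimum-Power Multicast in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wan, Călinescu, and Yi (2004) introduced two heuristics for Min-Power Asymmetric Multicast Routing in the plane: SPF (shortest path first) and MIPF (minimum incremental path first). Their analysis, together with later work on broadcasting, bounds both approximation ratios by 12. The known lower bounds, 6 for SPF and 4.598 for MIPF, come from broadcast sessions. In this paper, we improve the lower and upper bounds for every path-loss exponent $\kappa\ge2$. We first construct multicast sessions showing that both ratios are at least $9-\sqrt5>6.76$, however ties are broken. We then prove that both ratios are at most $2\pi/\arcsin(2^{1/\kappa-1})$, which equals 8 for $\kappa=2$ and is always below 12. Finally, for all sufficiently large $\kappa$, we determine both ratios to within three percent: they lie between 8.01 and 8.24. In particular, the guarantee 8 holds for $\kappa=2$ but fails for large exponents.

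**Index Terms**—Approximation algorithms, Delaunay triangulations, lower bounds, multicast routing, power control.

## I. INTRODUCTION

A wireless node pays once for a transmission, no matter how many nodes hear it. A good multicast routing exploits this by letting one transmission serve several branches. The simplest routing heuristics, however, connect the destinations one at a time. This paper asks how much power they can waste by doing so.

We use the model of Wan *et al.* [14]. The nodes form a finite set $V$ in the plane, and $G$ is the complete graph on $V$ with weights $\omega(vw)=\|vw\|^\kappa$, where $\kappa\ge2$. A session $(s,D)$ has a source $s$ and a set $D$ of destinations. We call the nodes of $\{s\}\cup D$ *terminals*. A routing is an arborescence rooted at $s$ that contains $D$. The power of a node is the largest weight of an arc leaving it, or zero if there is none. Min-Power Asymmetric Multicast Routing asks for a routing of least total power, and we denote that power by $\mathrm{opt}$.

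### A. Greedy Heuristics

For broadcast sessions, Wieselthier *et al.* [15] proposed the heuristics MST (minimum spanning tree) and BIP (broadcast incremental power). Wan *et al.* [13] showed that both have constant approximation ratios, and gave the lower bounds 6 and $13/3$, respectively. Their upper bound is the supremum $c$ of the sum of squared edge lengths of a Euclidean minimum spanning tree, taken over finite subsets of the unit disk that contain the center. After several improvements (see [7]), Ambühl [1] proved that $c=6$. Bauer *et al.* [2] raised the lower bound for BIP to 4.598. Caragiannis *et al.* [4] obtained the broadcast ratio 4.2 with a more elaborate algorithm.

For multicast sessions, Wan *et al.* [14] showed that pruning the output of MST or BIP can lose a factor linear in $|V|$. They proposed instead to grow an arborescence from $s$ by repeatedly attaching a path to a new destination. SPF, which follows Takahashi and Matsuyama [12], attaches a path of least weight. MIPF attaches a path that increases the total power least. They proved that both ratios are at most $2c$, which is now known to be 12. To our knowledge this upper bound has not been improved, and the only known lower bounds are those of MST and BIP. It was therefore possible that the factor 2 could be dropped altogether.

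### B. New Bounds

Call a heuristic *path-greedy* if it starts from the arborescence $T=\{s\}$ and repeats the following step until $D\subseteq T$. It attaches a path that meets $T$ only in its first node and ends at a new destination. The resulting increase in total power must be at most the least weight of a path from $T$ to a destination outside $T$. Both SPF and MIPF are path-greedy, and all our bounds apply to every path-greedy heuristic. Some values are listed below.

| $\kappa$ | 2 | 3 | 4 | 5 | sufficiently large |
|---|---|---|---|---|---|
| Ratio at least | 6.76 | 7.14 | 7.34 | 7.46 | 8.01 |
| Ratio at most | 8 | 9.22 | 9.87 | 10.27 | 8.24 |

Both kinds of bounds involve the angle
$$\varphi=2\arcsin\big(2^{1/\kappa}/2\big)\in(\pi/3,\pi/2].$$
For two points of the unit circle separated by this angle, the direct edge and the path through the center have the same weight.

Our lower bounds use dense chains of relays as nearly free wires, as in [13], and the idea behind the usual tight example for the heuristic of [12]. The difficulty is that a wire leading to the center of a disk offers shortcuts to the nodes on its boundary. We overcome it with a curved wire and a recursion over scales.

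Our upper bounds avoid doubling a Steiner tree, and use instead a fractional tour in the sense of Held and Karp [9]. Its values are defined by the angles of a Delaunay triangulation. The connectivity properties of these angles go back to Dillencourt [5] and Rivin [11], and comparing squared lengths with the areas of Delaunay triangles is an idea of Ambühl [1]. The new ingredients are a sharp estimate of the cost of the fractional tour and a passage to a cone that handles all exponents.

Section II gives the lower bounds and Section III the upper bounds. Section IV summarizes the results and states what remains open.

## II. THE BROADCAST GUARANTEE DOES NOT EXTEND

We begin with the building block of our instances, called a *cell*. Fix $m\in\{4,5\}$ and $0<d<1$, and put
$$\psi=2\arcsin\big((1+d)^{1/\kappa}/2\big),\qquad \chi=2\pi-(m-2)\varphi-\psi .$$
We assume that $\chi\ge\pi/2$. This always holds for $m=4$, and it holds for $m=5$ when $\kappa$ is large.

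Let $q_1,\dots,q_m$ be the points of the unit circle with polar angles $0,-\varphi,\dots,-(m-2)\varphi,\chi$. The *outlets* of the cell are the rays $R_j=\{tq_j:t\ge1\}$. Put $d_j=1$ for $j<m$ and $d_m=d$. The distance between two outlets is attained at their endpoints, and $\psi\le\varphi\le\chi$. Hence
$$\operatorname{dist}(R_i,R_j)^\kappa\ge d_i+d_j\qquad(i\ne j).\tag{1}$$

Consider the curve formed by the quarter circle $\{2\cos\theta\,e^{i\theta}:\pi/4\le\theta\le\pi/2\}$, which is centered at $q_1$, and the ray $\{te^{i\pi/4}:t\ge\sqrt2\}$. The *inlet* consists of the points $p$ of this curve with
$$\operatorname{dist}(p,R_j)^\kappa\ge d_j\qquad(1\le j\le m).\tag{2}$$
The origin and the whole ray satisfy (2). So the inlet is the curve with finitely many open arcs removed. Let $J$ be the sum of the $\kappa$th powers of the chord lengths of these arcs.

The quarter circle is everywhere at distance exactly 1 from $R_1$. Thus an outlet with polar angle $\tau\in(0,2\pi)$ can remove only points with $\theta>\tau/2$. In particular, it removes nothing if $\tau\ge\pi$.

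*Lemma 1:* The approximation ratio of every path-greedy heuristic is at least $2(m-1+d)/(1+J)$.

*Proof:* Fix positive integers $N,n$ and $0<\epsilon<1/2$. Put $h_j=(1-d)^j$ and $H=\sum_{j<n}h_j$. We use $N$ chains of cells. Each chain has cells $0,\dots,n-1$, and cell $j$ is scaled by $h_j^{1/\kappa}$. The last cell of a chain has its $m$th outlet omitted.

Draw a plane tree with polygonal edges and one special vertex for each cell. At that vertex, the edges leave in the directions of the rays of the cell. The edges are arranged as follows.

- The inlet edge of each cell 0 leads to a common root.
- The $m$th outlet edge of cell $j$ is the inlet edge of cell $j+1$.
- Every other outlet edge ends at a leaf.
- One further edge joins the root to a leaf $z_0$.

Number the leaves $z_0,\dots,z_M$ in order around the tree. For $0\le i<M$, join $z_i$ to $z_{i+1}$ by a polygonal curve, called *link $i$*, without creating crossings.

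Magnify the drawing by a large factor, and replace the neighborhood of each special vertex by its scaled cell. Cut a gap of length 1 in the middle of a segment of the edge to $z_0$. Also cut a gap in the middle of a segment of each link, with a length to be specified shortly.

We divide the remaining set into *parts*. The leaf part $Z_i$ is the connected component containing $z_i$. The other parts are *hubs*. The root hub consists of the inlets of all cells 0 and the component of the root. Each other hub consists of the $m$th outlet of a cell, the inlet of the next cell, and the curve between them.

The parts form a rooted tree $\mathcal T$. The hub containing the inlet of a cell is the parent of the parts containing its outlets, and $Z_0$ is a child of the root hub. Give the leaf parts height 0, and give the hub containing the inlet of cell $j$ height $h_j$. Let $\Delta$ be the distance in $\mathcal T$ when edge lengths are differences of heights. The edge for the $i$th outlet of cell $j$ then has length $h_jd_i$. Put
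$$\Delta_i=\Delta(Z_i,Z_{i+1}),\qquad g_i=(1-\epsilon)\Delta_i,$$
and let the gap in link $i$ have length $g_i^{1/\kappa}$. The leaves below any hub are consecutive, so
$$\Delta(Z_a,Z_b)\ge\Delta_i\qquad(a\le i<b).\tag{3}$$

Say that a point is *near gap $i$* if it is within distance 2 of the midpoint of the gap in link $i$. By (1), (2), and $\Delta\le2$, a sufficiently large magnification ensures two properties.

1. Points $v,w$ in different parts $X,Y$ satisfy $\omega(vw)\ge\Delta(X,Y)$, unless they are near some gap $i$ and on opposite sides of it. In that exceptional case, $\omega(vw)\ge g_i$.
2. A point near gap $i$ is near no other gap, and is at distance at least 3 from all parts other than $Z_i$ and $Z_{i+1}$.

Now place $O(1/\xi)$ nodes along all curves with spacing at most $\xi$, including all endpoints, junctions, leaves, and cell centers. The source is $z_0$ and the destinations are $z_1,\dots,z_M$. The quantity $\sigma=|V|\xi^\kappa$ tends to zero with $\xi$, and any two nodes of a leaf part are joined by a path of weight at most $\sigma$. Choose $\xi$ so that $2(M+1)\sigma$ is less than $\epsilon$ times the shortest edge length of $\mathcal T$. Then every edge between different parts has weight greater than $2M\sigma$.

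A signal can cross the gap from $Z_0$ to the root hub, follow each inlet to the center of its cell, and reach all outlets of that cell in one transmission. Hence
$$\mathrm{opt}\le 1+N(1+J)H+\sigma.\tag{4}$$

We claim that after $i$ steps of the heuristic:

- (a) $T$ contains $z_0,\dots,z_i$ and lies in $Z_0\cup\dots\cup Z_i$;
- (b) for each $a<i$, some node $v_a$ near gap $a$ has power at least $g_a$;
- (c) the total power is at most $\sum_{a<i}g_a+2i\sigma$.

Note that (b) and (c) force each $v_a$ to have power less than 3, and every other node to have power at most $2M\sigma$.

The claim is clear for $i=0$. Suppose that it holds for some $i<M$. Link $i$ shows that the next step increases the power by at most $g_i+2\sigma$. On the path attached in this step, let $z$ be the first node in $Z_{i+1}\cup\dots\cup Z_M$. Let $y$ be the last node before $z$ in $Z_0\cup\dots\cup Z_i$. The increase in power is at least the weight of the subpath from $y$ to $z$, minus the previous power of $y$.

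If $y$ were some $v_a$, property 2 would make this increase at least $9-3$, which is impossible. So the subpath has weight at most $g_i+2(M+1)\sigma<\Delta_i$. By (3) and property 1, it contains an exceptional edge. Its inner nodes lie in hubs, whereas exceptional edges join leaf parts. Therefore the subpath is a single edge across gap $i$. Taking $v_i=y$ proves (b) and (c).

Every arc between different parts must now start at some $v_a$ with $a\le i$. By property 2, it ends in $Z_a\cup Z_{a+1}$. This proves (a).

The final power is thus at least $(1-\epsilon)\sum_i\Delta_i$. A walk around $\mathcal T$ uses each edge twice, and $\Delta(Z_M,Z_0)=2$. Consequently,
$$\sum_{i<M}\Delta_i=2N\big((m-1+d)H-dh_{n-1}\big).$$
Comparing this with (4), with $N,n$ large and $\epsilon$ small, proves the lemma. ■

With four outlets, the inlet can be kept unbroken. Define
$$S(d,t)=2\arcsin\frac{2^t}{2}+\arcsin\frac{(1+d)^t}{2}+\arcsin\frac{1+d^t}{2}.$$
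For $0<t\le1/2$, this function increases with $d$, from a value at most $5\pi/6$ at $d=0$ to a value above $\pi$ at $d=1$. Let $d(\kappa)$ be the solution of $S(d,1/\kappa)=\pi$.

*Theorem 2:* For every $\kappa\ge2$, the approximation ratio of every path-greedy heuristic is at least $6+2d(\kappa)$. This bound equals $9-\sqrt5$ for $\kappa=2$, is nondecreasing in $\kappa$, and tends to 8.

*Proof:* Take $m=4$ and $d=d(\kappa)$. The outlets $R_2$ and $R_3$ have polar angles in $[\pi,2\pi)$, so they remove nothing from the inlet. The equation for $d$ gives
$$\operatorname{dist}(R_1,R_4)=2\sin(\chi/2)=1+d^{1/\kappa}.$$
By the triangle inequality, $R_4$ removes nothing either. Hence $J=0$, and Lemma 1 gives the bound.

For $t=1/2$ and $d=(3-\sqrt5)/2$, the three terms of $S$ are $90^\circ$, $36^\circ$, and $54^\circ$. So $6+2d(2)=9-\sqrt5$.

For fixed $d\in(0,1)$, the function $S$ is convex in $t$, and $S(d,0)=\pi$. Thus $S(d(\kappa),t)\le\pi$ for $t\le1/\kappa$, which proves monotonicity. Finally, $S(d,t)=\pi-\Omega(\sqrt t)+O(t)$ as $t\to0$, so $d(\kappa)\to1$. ■

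Substitution gives $d(3)>0.57$, $d(4)>0.67$, and $d(5)>0.73$. For large exponents, it pays to break the inlet and make room for a fifth outlet.

*Theorem 3:* For all sufficiently large $\kappa$, the approximation ratio of every path-greedy heuristic exceeds 8.01.

*Proof:* Take $m=5$, fix $d$, and let $\kappa\to\infty$. As before, $R_2$ and $R_3$ remove nothing. The polar angle of $R_4$ tends to $\pi$. So the total length that it removes tends to zero, and it contributes $o(1)$ to $J$.

Every point $p$ of the quarter circle satisfies $p\cdot q_5=\cos\chi+\cos(\chi-2\theta)\le1$, so its nearest point on $R_5$ is $q_5$. Thus $R_5$ removes the arc of the unit circle about $q_1$ that lies within distance $r=d^{1/\kappa}$ of $q_5$. This arc is contained in the range $\chi/2<\theta<\pi/2$.

Put $B=\ln(8(1+d))$. Up to errors $O(\kappa^{-2})$,
$$\chi=\frac{2\pi}3-\frac{2B}{\sqrt3\,\kappa},\qquad l:=\|q_1q_5\|=\sqrt3-\frac{B}{\sqrt3\,\kappa},\qquad r^2=1+\frac{2\ln d}{\kappa}.$$
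The squared chord length of the removed arc is therefore
$$4-\left(\frac{1+l^2-r^2}{l}\right)^2=1+\frac{2(B+2\ln d)}{\kappa}+O(\kappa^{-2}).$$

Now take $d=1/64$. Measured along the quarter circle from the origin, this arc begins at $(2\ln 64)/(\sqrt3\,\kappa)+O(\kappa^{-2})$. The points removed by $R_4$ lie before $3\varphi-\pi=(2\ln8)/(\sqrt3\,\kappa)+O(\kappa^{-2})$. So the two removals are disjoint for large $\kappa$, and $J\to8(1+d)d^2$. The bound of Lemma 1 tends to
$$\frac{8+1/32}{1+65/32768}>8.015 .\qquad■$$

## III. UPPER BOUNDS

In this section, we reduce the analysis to a single transmission of an optimal routing. We then bound the contribution of that transmission, first for all exponents and then more precisely for large ones.

### A. Reduction to One Disk

Let $\lambda$ be the shortest-path metric of $G$, and let $f(v)$ be the $\lambda$-distance from $v$ to the nearest terminal. Define the *cost* of an arc $(v,w)$ by
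$$\hat\omega(v,w)=\lambda(v,w)+f(w)-f(v).$$
Then
$$\hat\omega(v,w)\ge0,\qquad \hat\omega(v,w)+\hat\omega(w,v)=2\lambda(v,w).\tag{5}$$
An *in-tree* is a tree directed toward its root. The next lemma is a convenient form of familiar arguments about terminal spanning trees; compare [8] and [10].

*Lemma 4:* The total power used by a path-greedy heuristic is at most the cost of any in-tree that is rooted at $s$ and contains $D$.

*Proof:* For $\tau\ge0$, let $G_\tau$ be the graph on the terminals that joins pairs at $\lambda$-distance at most $\tau$. Let $k(\tau)$ be its number of components.

If a step increases the power by more than $\tau$, the terminals reached before that step form a union of components of $G_\tau$. So the step enters a new component, and there are at most $k(\tau)-1$ such steps. The total power is therefore at most $\int_0^\infty(k(\tau)-1)\,d\tau$.

Label each edge $vw$ of the in-tree with $\lambda(v,w)+f(v)+f(w)$. This label is at least $2f(v)$ and at least $2f(w)$. Let $a(\tau)$ count the labels above $\tau$, and let $b(\tau)$ count the nodes of the in-tree with $2f(v)>\tau$.

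Deleting the edges with labels above $\tau$ leaves $a(\tau)+1$ components, of which at least $b(\tau)$ are isolated nonterminals. Terminals in the same remaining component are connected in $G_\tau$, as one sees by mapping each node to a nearest terminal. Hence $k(\tau)-1\le a(\tau)-b(\tau)$. The integral of the right side is the sum of the labels minus $2\sum_vf(v)$. Since $f(s)=0$, this is the cost of the in-tree. ■

List the transmitting nodes of an optimal routing as $u_1=s,u_2,\dots$ in breadth-first order. Let $r_i$ be the range of $u_i$, so that $\mathrm{opt}=\sum_ir_i^\kappa$. Put $W_1=\{s\}$. Let $P_i$ consist of the nodes of this routing that are outside $W_i$ and within distance $r_i$ of $u_i$, and put $W_{i+1}=W_i\cup P_i$. Note that $u_i\in W_i$.

An *attachment* of $P_i$ is an acyclic choice of one arc from each node of $P_i$ to a node of $P_i\cup W_i$. Attachments of all the sets $P_i$ together form an in-tree rooted at $s$. Lemma 4 thus gives the following.

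*Corollary 5:* If each $P_i$ has an attachment of cost at most $\rho r_i^\kappa$, then every path-greedy heuristic uses power at most $\rho\cdot\mathrm{opt}$.

### B. Arbitrary Exponents

We first need an inequality for triangles. If a triangle $F$ has side lengths $l_1,l_2,l_3$ and opposite angles $\alpha_1,\alpha_2,\alpha_3$, put
$$\delta(F)=\frac2{\sqrt3}\operatorname{area}(F)-\sum_{i=1}^3\left(\frac12-\frac{\alpha_i}\pi\right)l_i^2 .$$
Also put
$$g_*=\frac1{\sqrt3}-\frac12=0.0773\ldots,\qquad g(y)=\max\left\{0,\;g_*-\frac{\max\{0,2-y\}}{2\pi}\right\}.$$
The function $g$ is nondecreasing and has slope at most $1/(2\pi)$. It vanishes on $[0,3/2]$, is convex on $[0,2]$, and satisfies $g(y)\le g_*y/2$.

*Lemma 6:* Every triangle $F$ has $\delta(F)\ge0$. Moreover, suppose that two sides $a\le b$ enclose the angle $\gamma$, and that the third side $l$ satisfies $l^2\le2-2\cos\gamma$. Then
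$$\delta(F)\ge g(l^2)-g(b^2).$$

*Proof:* Consider any triangle with sides $a\le b$ enclosing an angle $\gamma$. Let $\varrho$ be its circumdiameter, and let $t\in[0,\pi-\gamma)$ be the difference of the other two angles. By the law of sines,
$$a^2+b^2=\varrho^2(1+\cos\gamma\cos t),\quad b^2-a^2=\varrho^2\sin\gamma\sin t,\quad 2ab=\varrho^2(\cos t+\cos\gamma).$$
Substitution gives
$$\frac{\delta(F)}{\varrho^2}=A\cos^2\frac\gamma2+\frac{\sin\gamma}{2\pi}\Big(t\sin t-\frac\pi{\sqrt3}(1-\cos t)\Big)+\frac{\gamma\cos\gamma}{2\pi}(1-\cos t),\tag{6}$$
where, with $\nu=\gamma-\pi/2$,
$$A=\frac{\cos\nu}{\sqrt3}-\frac12+\frac{\nu+2\nu\sin\nu}{\pi}.$$

The function $t\sin t$ is concave in $\cos t$, since its derivative with respect to $\cos t$ is $-1-t\cot t$. Comparison with chords gives
$$t\sin t\ge\tfrac\pi{\sqrt3}(1-\cos t)\ \text{ on }[0,\tfrac\pi3],\qquad t\sin t\ge\tfrac\pi2(1-\cos t)\ \text{ on }[0,\tfrac\pi2].\tag{7}$$
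The right side of (6) is also concave in $\cos t$. It vanishes at $t=\pi-\gamma$, which corresponds to $a=0$. Comparison with its chord gives
$$\delta(F)\ge abA.\tag{8}$$

We next show that
$$A\ge\max\{0,\ g_*-(\cos\gamma)/\pi\}\qquad(\gamma\ge\pi/3).\tag{9}$$
By (7),
$$A-g_*+\frac{\cos\gamma}\pi\ge\Big(1-\frac1{\sqrt3}\Big)(1-\cos\nu)+\frac{\nu-\sin\nu}\pi .$$
This is clearly nonnegative for $\nu\ge0$. For $-\pi/6\le\nu\le0$, the first term is at least $0.14\nu^2$ and the second is at least $-\nu^2/36$. On that interval we also have $A\ge0$, because $A=A'=0$ at $\nu=-\pi/6$ and
$$A''=(4/\pi-1/\sqrt3)\cos\nu-(2/\pi)\nu\sin\nu>0.$$
This proves (9). Applying (8) and (9) to the largest angle shows that $\delta(F)\ge0$.

For the second assertion, we may now assume that $l^2>3/2$, so that $\gamma>75^\circ$. If $a\le3b/7$, then (8), (9), and $2\pi g_*>3/7$ yield
$$\delta(F)\ge\frac{a^2-2ab\cos\gamma}{2\pi}=\frac{l^2-b^2}{2\pi}.$$
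Together with $\delta(F)\ge0$, this suffices.

Otherwise, the law of tangents gives $\tan(t/2)\le\frac25\cot(\gamma/2)<\tan30^\circ$. By (7), the middle term of (6) is then nonnegative. Put $y=2-2\cos\gamma\ge l^2$, and note that $\varrho^2\cos^2(\gamma/2)=l^2/y$.

If $\gamma\le\pi/2$, then (6), (9), and the convexity of $g$ give $\delta(F)\ge(l^2/y)\,g(y)\ge g(l^2)$.

If $\gamma>\pi/2$, we use $1-\cos t\le\frac8{25}\cot^2(\gamma/2)$ and $\gamma/\pi\le\sin^2(\gamma/2)$ to obtain
$$\delta(F)\ge\frac{l^2}y\left(g_*+\Big(\frac1\pi-\frac4{25}\Big)|\cos\gamma|\right)\ge\frac{l^2}y\,g_*(1+|\cos\gamma|)=\frac{g_*l^2}2\ge g(l^2).\qquad■$$

The *unit cone of angle $\Theta\ge2\pi$* has polar coordinates $r\in[0,1]$ and an angle taken modulo $\Theta$. Its apex is denoted by $u$, and its *rim* is the set $r=1$. If two points have radii $r,r'$ and angular separation $\theta$, the shortest path between them has squared length
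$$|vw|^2=r^2+r'^2-2rr'\cos\min\{\theta,\pi\}.$$
Every sector of angle at most $\pi$ is isometric to a planar sector. A straight segment avoiding $u$ sweeps an angle less than $\pi$, so it is the unique shortest path between its ends. For $\Theta=2\pi$, the cone is the unit disk.

*Lemma 7:* Let $P$ be a finite subset of the unit cone of angle $\Theta\ge2\pi$, with $u\notin P$. Suppose that nonnegative arc costs on $P\cup\{u\}$ satisfy
$$\hat\omega(v,w)+\hat\omega(w,v)\le2\min\{|vw|^2,2\}.$$
Then some in-tree on $P\cup\{u\}$ rooted at $u$ has cost at most $4\Theta/\pi$.

*Proof:* The proof has four steps.

*Step 1: Normalization.* Apply the following operations as long as possible.

- If $v\in P$ is off the rim and a rim point $z$ satisfies $|zw|\ge|vw|$ for all $w\in P$, move $v$ to $z$ and keep all costs.
- If a rim point $z$ satisfies $|zw|\ge|uw|$ for all $w\in P$, add $z$ to $P$ as a copy of $u$. It has the same costs as $u$, and cost zero to and from $u$.

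Both operations preserve the hypothesis. An added point can be removed from an in-tree at no extra cost by redirecting its incoming arcs to $u$. The process stops, because each point moves at most once and added points are at distance at least 1 from each other. So we may assume that neither operation applies.

Consider an open rim arc of angle at most $\pi$ that contains no point of $P$. Let $a,b$ be its ends, and call the closed region between the arc and the chord $ab$ its *cap*. We claim that the cap contains no point of $P\setminus\{a,b\}$.

Otherwise, take such a point $v$ farthest from the chord, and move it perpendicularly away from the chord to a rim point $z$. This does not decrease its distance to any point of the chord, or to any point of $P$ in the cap. A shortest path from $z$ to any other point crosses the chord. By the triangle inequality, the first operation applies, a contradiction.

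If the arc had angle $\pi$, the second operation would now apply at its midpoint. Therefore consecutive rim points of $P$ are less than $\pi$ apart. Their chords bound a polygon containing $P\cup\{u\}$, with no point of $P$ inside a side.

*Step 2: Triangulation.* Triangulate this polygon with vertex set $P\cup\{u\}$, starting from the fan at $u$ and inserting the other points. Flip an interior edge whenever its two opposite angles sum to more than $\pi$. As in the plane [3, Ch. 9], each flip lexicographically increases the sorted list of angles, so the process stops. By unrolling the cone, we can draw any triangle, or two adjacent triangles, in the planar unit disk with $u$ at the center.

In such a drawing, $u$ is not inside the circumcircle of the triangle. The usual planar argument applies. Suppose otherwise. Then $u$ lies beyond some side $e$ of an offending triangle. Choose the triangle so that $e$ subtends the largest angle at $u$. The edge $e$ is interior, and the condition on opposite angles puts $u$ inside the circumcircle of the triangle across $e$. So $u$ is not a vertex of that triangle and lies beyond another of its sides. That side subtends a larger angle at $u$, a contradiction.

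For an edge $e$ not incident to $u$, let $\theta_e$ be the angle that it subtends at $u$. If a triangle lies on the same side of $e$ as $u$, its angle $\alpha$ opposite $e$ therefore satisfies
$$\alpha\ge\theta_e.\tag{10}$$
If $e$ is a boundary edge, we also have
$$\alpha<\pi-\theta_e/2.\tag{11}$$
Indeed, otherwise the third vertex $v$ is off the rim, and its mirror image in $e$ lies in the cap of $e$. Move this image perpendicularly to a rim point $z$. Every point of $e$ is at least as far from $z$ as from $v$. So one of the operations of Step 1 applies, the second if $v=u$ and the first otherwise.

*Step 3: A fractional tour.* Define
$$x_e=\begin{cases}(\pi-\alpha-\beta)/\pi&\text{if $e$ is interior, with opposite angles }\alpha,\beta,\\ (\pi-\alpha+\theta_e/2)/\pi&\text{if $e$ is on the boundary, with opposite angle }\alpha.\end{cases}$$
These numbers are nonnegative, and they sum to 2 at each vertex of $P$. At an interior vertex, their sum is the total angle at that vertex divided by $\pi$. At a boundary vertex with boundary edges $e,e'$, the polygon has angle $\beta_0=\pi-(\theta_e+\theta_{e'})/2$, and their sum is $(\pi+\beta_0+(\theta_e+\theta_{e'})/2)/\pi=2$.

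For nonempty $S\subseteq P$, let $E(S)$ be the set of edges with both ends in $S$. We claim that
$$\sum_{e\in E(S)}x_e\le|S|-1.\tag{12}$$
It suffices to treat connected sets $S$. View the triangulation as a graph on the sphere, with one outer face.

For each edge $e$ not incident to $u$ and each face $F$ at $e$, define $\zeta(e,F)$ as follows. For the outer face, it is $\theta_e/2$. For a triangle with opposite angle $\alpha$, it is $\alpha-\theta_e$ if the triangle is on the same side of $e$ as $u$, and $\alpha+\theta_e$ otherwise. These values have three properties.

- They are nonnegative, by (10).
- The two values at $e$ sum to $\pi(1-x_e)$.
- The values in a face not incident to $u$ sum to at least $\pi$. The sum is $\Theta/2$ for the outer face. It is $\pi$ for a triangle, because the signed angles at $u$ cancel.

The graph $(S,E(S))$ has $|E(S)|-|S|+1$ faces that do not contain $u$. Consider one of them, containing $n_0$ vertices, $n_1$ edges, and $n_2$ faces of the triangulation in its interior. By Euler's formula, $n_0-n_1+n_2=1$. The values $x_e$ on its $n_1$ edges sum to at least $n_0$. So the values $\zeta(e,F)$ with $F$ inside it and $e\in E(S)$ sum to at least $\pi n_2-\pi(n_1-n_0)=\pi$. Adding over these faces gives
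$$\sum_{e\in E(S)}(1-x_e)\ge|E(S)|-|S|+1,$$
which is (12).

Give each direction of $e$ the value $x_e/2$. By (12) and the sums at the vertices, the arcs leaving any nonempty $S\subseteq P$ have total value at least 1. Edmonds' theorem [6] states that, for nonnegative arc costs and nonnegative values with this property, some in-tree rooted at $u$ costs at most the value-weighted sum of the arc costs. Here that sum is at most
$$X=\sum_ex_e\min\{|e|^2,2\}.$$

*Step 4: Its cost.* A boundary edge has $|e|^2=2-2\cos\theta_e$, and $x_e\ge\theta_e/\pi$ by (11). Let $\partial$ be the set of boundary edges. The polygon has area $\frac12\sum_{e\in\partial}\sin\theta_e$. Collecting the terms of $\sum_ex_e|e|^2$ by triangles gives
$$\sum_ex_e|e|^2=\sum_{e\in\partial}\left(\frac{\sin\theta_e}{\sqrt3}+\Big(1+\frac{\theta_e}\pi\Big)(1-\cos\theta_e)\right)-\sum_F\delta(F).$$
Truncating $|e|^2$ at 2 on the boundary edges, we obtain
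$$X\le\frac{4\Theta}\pi+\sum_{e\in\partial}h(\theta_e)-\sum_F\delta(F),\tag{13}$$
where
$$h(\theta)=\frac{\sin\theta}{\sqrt3}+\Big(1+\frac\theta\pi\Big)(1-\cos\theta)+\frac{2\theta}\pi\min\{0,\cos\theta\}-\frac{4\theta}\pi .$$

We first check that $h(\theta)\le g(2-2\cos\theta)$. On $[0,\pi/2]$,
$$h''=(2/\pi-1/\sqrt3)\sin\theta+(1+\theta/\pi)\cos\theta>0.$$
Also $h(0)=0$, $h(4\pi/9)<-0.01$, and $h(\pi/2)=g_*$. Put $\theta_0=\pi/2-\pi g_*<4\pi/9$. Convexity gives $h\le0$ on $[0,\theta_0]$. On $[\theta_0,\pi/2]$, it gives
$$h(\theta)\le g_*-(\pi/2-\theta)/\pi\le g_*-(\cos\theta)/\pi.$$
On $(\pi/2,\pi]$ we have $h\le g_*$, because
$$h'=(\cos\theta)/\sqrt3+(1-\theta/\pi)\sin\theta+(\cos\theta-3)/\pi<0.$$

By (13), it remains to prove that
$$\sum_F\delta(F)\ge\sum_{e\in\partial}g(|e|^2).\tag{14}$$
Call an edge *long* if $|e|^2>3/2$. A long edge is not contained in a radius, so it has a unique triangle $F_e$ on the same side as $u$. Its squared length is a convex function of the radii of its ends, whence $|e|^2\le\max\{1,2-2\cos\theta_e\}$. By (10), the angle $\gamma$ of $F_e$ opposite $e$ satisfies $|e|^2\le2-2\cos\gamma$. In particular, $\gamma>75^\circ$.

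The triangles $F_e$ are distinct. Suppose that two long edges had the same triangle. They would meet at a vertex $v$ at an angle below $30^\circ$, and $u$ would lie inside this angle. The opposite side would be at distance more than $\sqrt{3/2}\cos15^\circ>1$ from $v$. Then $u$ would be inside the triangle, which is impossible.

Let $e'$ be the longer of the other two sides of $F_e$. Lemma 6 gives $\delta(F_e)\ge g(|e|^2)-g(|e'|^2)$. If $e'$ is long, then it is an interior edge, and $F_e$ is its unique triangle other than $F_{e'}$. So each long interior edge occurs at most once as $e'$, and no long boundary edge does. Summing over the long edges, and using $\delta\ge0$ for all other triangles, proves (14). ■

For $\Theta=2\pi$, the constant 8 in Lemma 7 is best possible. To see this, take the four vertices of an inscribed square. Give every arc leaving one of them cost 2, and every arc leaving $u$ cost 0.

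*Theorem 8:* For every $\kappa\ge2$, the approximation ratio of every path-greedy heuristic is at most
$$\frac{4\pi}{\varphi}=\frac{2\pi}{\arcsin(2^{1/\kappa-1})}<12.$$
For $\kappa=2$, it is at most 8.

*Proof:* Fix $i$, and scale so that $r_i=1$ and $u=u_i$ is the origin. Put $k=\pi/(2\varphi)\ge1$. Map $P_i\cup\{u\}$ into the unit cone of angle $2\pi k$ by multiplying all polar angles by $k$. Since $8k=4\pi/\varphi$, by (5), Corollary 5, and Lemma 7 it suffices to show that
$$\lambda(v,w)\le\min\{|vw|^2,2\}.$$

Let $v,w$ have radii $r,r'$, angular separation $\theta$, and distance $l$ in the plane. The path through $u$ gives $\lambda(v,w)\le r^2+r'^2\le2$. If $\theta\ge\varphi$, then $r^2+r'^2\le|vw|^2$, and we are done. If $l\le1$, then $\lambda(v,w)\le l^2\le|vw|^2$, and again we are done.

Suppose then that $\theta<\varphi$ and $l>1$. Put $y=2-2\cos\theta$ and $p=rr'$. Since $|r-r'|\le1-p\le1$,
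$$l^2=(r-r')^2+py\le(1-p)+py.$$
In particular, $y>1$. The function $t^{\kappa/2}-t$ is convex and nondecreasing for $t\ge1$, and it vanishes at 1. Hence
$$l^\kappa\le l^2+p\,(y^{\kappa/2}-y).$$

Moreover, $y^{\kappa/2}\le2-2\cos k\theta$. Indeed, both sides equal 2 at $\theta=\varphi$, and on $(0,\varphi]$ their logarithmic derivatives satisfy
$$\tfrac\kappa2\cot\tfrac\theta2\ge\cot\tfrac\theta2\ge k\cot\tfrac{k\theta}2.$$
Therefore $\lambda(v,w)\le l^\kappa\le(r-r')^2+p(2-2\cos k\theta)=|vw|^2$. ■

### C. Large Exponents

Theorem 8 does not use the route by which the signal reaches $u_i$. Using that route, we can nearly match Theorem 3.

*Theorem 9:* For all sufficiently large $\kappa$, the approximation ratio of every path-greedy heuristic is at most 8.24.

*Proof:* Fix $i$, scale so that $r_i=1$ and $u=u_i$ is the origin, and write $P=P_i$ and $W=W_i$. By Corollary 5, it suffices to find an attachment of cost at most $8.23+o(1)$. All estimates below are uniform over instances. Put $\eta=\kappa^{-2/3}$, so that $(1-\eta)^\kappa\to0$ and $\kappa\eta^2\to0$.

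Take a Euclidean minimum spanning tree of $P\cup\{u\}$ and delete its edges longer than $1-\eta$. Since $c=6$ [1], the remaining edges have total weight at most $6(1-\eta)^{\kappa-2}=o(1)$. Orient the component of $u$ toward $u$, and every other component toward an arbitrary representative. By (5), this costs $o(1)$.

The representatives are more than $1-\eta$ from $u$ and from each other. Their angular separations are thus at least $\pi/3-O(\eta)$, so there are at most six of them. Those within distance $1-\eta$ of $W$ can be attached at total cost $o(1)$. Call the others *remote*.

An arc to $u$ costs at most 2, so we are done if at most four representatives are remote. If $\|us\|\le1/2$, then $f(u)\le2^{-\kappa}$. An arc to $u$ then costs at most $1+o(1)$, and again we are done. Assume from now on that at least five representatives are remote and that $\|us\|>1/2$.

Starting at $u$, repeatedly pass from a node in $P_j$ to $u_j$. This sequence stays in $W$ and ends at $s$. Let $b$ be its first node with $\|b\|>1/2$, and let $a$ be the preceding node. No node of $P$ is in the range of an earlier transmitter, so
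$$\|bv\|>\|ab\|\qquad(v\in P).\tag{15}$$

The angular gaps between remote representatives are at most $2\pi/3+O(\eta)$. If $a\ne u$, one of them, say $v$, is therefore within angle $\pi/3+O(\eta)$ of $a$. As $\|a\|\le1/2$,
$$(1-\eta)^2<\|av\|^2\le1-\|a\|\big(\tfrac12-O(\eta)\big).$$
Hence $\|a\|=O(\eta)$.

By (15), every remote $v$ now satisfies $\|bv\|\ge\max\{\|b\|,1\}-O(\eta)$. The law of cosines gives
$$\cos\angle buv\le\tfrac12\min\{\|b\|,1/\|b\|\}+O(\eta).\tag{16}$$
So the directions of $b$ and the remote representatives are pairwise at least $\pi/3-O(\eta)$ apart. It follows that there are exactly five remote representatives, and that all six angular gaps are $\pi/3+O(\eta)$. Then (16) gives $\|b\|=1+O(\eta)$. Thus $b=v_0$ and the remote representatives $v_1,\dots,v_5$ lie within $O(\eta)$ of the successive vertices $p_0,\dots,p_5$ of a regular hexagon inscribed in the unit circle.

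With indices modulo 6, we have $p_{j-1}+p_{j+1}=p_j$. Taylor expansion at the hexagon therefore gives
$$\sum_{j=0}^5\ln\|v_jv_{j+1}\|=\sum_{j=0}^5\ln\|v_j\|+O(\eta^2),$$
$$\ln\frac{\|av_1\|\,\|av_5\|}{\|ab\|}=\ln\frac{\|v_1\|\,\|v_5\|}{\|b\|}+O(\eta^2).$$
Add these equations, use $\|v_j\|\le1$ for $j\ge1$, multiply by $\kappa$, and exponentiate. With $w_j=\omega(v_jv_{j+1})$, the result is
$$w_1w_2w_3w_4\,\omega(av_1)\,\omega(bv_1)\,\omega(av_5)\,\omega(bv_5)\le(1+o(1))\,\omega(ab).$$

For $j\in\{1,5\}$, let $y_j\le1$ be the least weight of an edge from $v_j$ to $\{u,a,b\}$. By symmetry, assume that $y_1\ge y_5$. Put $y_2=y_3=y_4=1$, and put $z_j=\min\{w_j,y_j+y_{j+1}\}$ for $1\le j\le4$. Applying (15) to $v_5$ yields
$$y_1^2\,y_5\,z_1z_2z_3z_4\le1+o(1).\tag{17}$$

Break the path $v_1\cdots v_5$ at each edge with $w_j>y_j+y_{j+1}$. Each resulting subpath can be oriented toward either end and attached from that end to $W$. By (5), choosing the cheaper orientation of every subpath costs at most
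$$Z=y_1+y_5+z_1+z_2+z_3+z_4 .$$

Suppose that $Z\ge8.23$. We have
$$10-Z=4(1-y_1)+2(y_1-y_5)+\sum_{j=1}^4(y_j+y_{j+1}-z_j).$$
The six terms on the right are nonnegative and sum to at most 1.77, so they range over a simplex. On this simplex, $y_1,y_5,z_1,\dots,z_4$ are positive affine functions. Hence the logarithm of the product in (17) is concave, and the product is smallest at a vertex. Its values at the vertices are
$$16,\qquad 4(0.5575)^3(1.5575)^2,\qquad 8(0.115)(1.115),\qquad 8(0.23).$$
All of these exceed 1.02, which contradicts (17) for large $\kappa$. So $Z<8.23$, as required. ■

## IV. SUMMARY

For nodes in the plane and every $\kappa\ge2$, we have shown that the guarantee $2c=12$ for SPF and MIPF can be lowered, but not to the broadcast guarantee $c=6$. Both ratios are at least $9-\sqrt5$ and at most $2\pi/\arcsin(2^{1/\kappa-1})$. For all sufficiently large $\kappa$, both lie between 8.01 and 8.24. The same bounds hold for every path-greedy heuristic.

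Two consequences follow. First, for large exponents, measuring incremental power as MIPF does can improve the worst-case ratio of SPF by less than three percent. Second, both heuristics have a strictly worse ratio for large $\kappa$ than for $\kappa=2$. This differs from MST broadcasting, whose ratio does not increase with $\kappa$ [7].

We have not determined the exact ratio for any exponent, and we have not computed the thresholds on $\kappa$ in Theorems 3 and 9. For $\kappa=2$, the interval $[9-\sqrt5,\,8]$ remains. Since Lemma 7 is sharp in that case, a natural next step is to combine it with the route by which the signal enters each disk, as Theorem 9 does for large exponents.
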